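\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\smin}{s_{\rm min}}
\newcommand{\smax}{s_{\rm max}}
\newcommand{\cl}[1]{\langle #1\rangle}

\begin{document}
\title{A Short Proof of the Capacity Theorems for Decentralized Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of two theorems of Liu and Tuninetti on decentralized Pliable Index CODing (PICOD). In the complete--$S$ PICOD$(t)$, every set of messages whose size lies in $S$ is the side information of one user, and each user must learn any $t$ new messages from the broadcasts of the others. The theorems give the optimal code-length when $S$ is consecutive (other than $\{0\}$) or complement-consecutive. The original proof imports a converse for the centralized problem and an existence theorem for sparse Maximum Distance Separable (MDS) matrices. We assume neither. For the consecutive converse, we apply an intersection lemma of Liu and Tuninetti, proved here in a few lines, to a minimal set of messages from which all others can be decoded. This removes the reduction to a critical case and the analysis of acyclic subgraphs. For achievability, Vandermonde matrices and a symmetry argument suffice.
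\end{abstract}

\section{Introduction}

\subsection{Motivation}
In Pliable Index CODing (PICOD)~\cite{BF}, each user holds some of $m$ messages and is content with any $t$ of the others. In the \emph{decentralized} version~\cite{LT19} there is no server, so every transmission must be computed by a user from the messages it holds.

Liu and Tuninetti~\cite{LT19} found the optimal decentralized code-length for two symmetric families of problems, called consecutive and complement-consecutive complete--$S$ PICOD$(t)$. Their formulas are simple, but a reader who wants to verify them must also work through a separate paper on the centralized converse and a theorem on Maximum Distance Separable (MDS) matrices. Our aim is a proof that can be checked from first principles.

\subsection{Past Work}
For the centralized consecutive problem, Brahma and Fragouli~\cite{BF} determined the optimal length of linear codes. Liu and Tuninetti removed the linearity assumption, for $t=1$ in~\cite{LT18} and for all $t$ in~\cite{LT20}, which also treats the complement-consecutive problem.

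Their consecutive converse uses the Maximum Acyclic Induced Subgraph (MAIS) bound~\cite{BBJK} and starts from the \emph{critical case} $S=\{s\}$, $m=2s+t$. As laid out in~\cite{LT18}, the users' demands are altered step by step until the MAIS is exactly one short of its target, and a lemma on set intersections then gives a contradiction. Two further cases extend the result to any single size $s$. Three more, one of which introduces dummy messages and new users, extend it to intervals.

Later work includes an extension of the MAIS argument to grouped messages~\cite{EVOS}, general bounds for $t=1$ that count the messages skipped by a decoding chain~\cite{OVKS}, and a bound from nested side information sets~\cite{SK}. The last recovers the complement-consecutive converse for $t=1$, but the estimate it gives for consecutive $S$ is in general loose.

The decentralized proof in~\cite{LT19} quotes~\cite{LT20} for all its lower bounds but one. Its coded schemes rely on the existence of MDS matrices with prescribed zeros (see~\cite{Lovett,YH}), whose hypothesis has to be checked for two different zero patterns. When every user needs every message, the problem is an instance of cooperative data exchange~\cite{ESS}, where MDS codes have also been used~\cite{LG}.

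\subsection{Contributions}
We prove both theorems of~\cite{LT19} over their full range of parameters, with no restriction to linear codes. There are three simplifications.
\begin{enumerate}
\item The consecutive converse starts from an \emph{inclusion-minimal generating set} of messages. One argument then covers all $m$, $t$ and intervals $S$. The demands are never altered and no auxiliary problem is built.
\item Putting a Vandermonde matrix in \emph{systematic form} already makes it sparse enough for the users to transmit. No zero pattern has to be designed.
\item When every user needs every message, \emph{symmetry} shows that any one receiver can be served without coding. The product-of-determinants argument of Koetter and M\'edard~\cite{KM} then serves all receivers together, with no inequalities to verify.
\end{enumerate}

Several ingredients are inherited. Our closed sets correspond to the ``blocks'' of~\cite{LT18,LT20}. Lemma~\ref{lem:closed}(b) is the acyclic bound of~\cite{BBJK}, essentially in the skipped-message form of~\cite{OVKS}. Lemma~\ref{lem:inter} is~\cite[Claim~4]{LT18}. Its proof by averaging and induction follows the outline given there, and so does the idea of applying it to users who each lack one element of a common set. The choice of which messages to encode, and the cut-set bound in Section~\ref{sub:all}, come from~\cite{LT19}. Everything we use is proved below, apart from textbook algebra.

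\subsection{Paper Organization}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the two theorems. They are proved in Sections~\ref{sec:cons} and~\ref{sec:comp}, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $[i:k]=\{i,\dots,k\}$, $[k]=[1:k]$ and $w_A=(w_i)_{i\in A}$. The field size $q$ is always a power of two. For $L\le N\le q$, let $\mathbf V_{L,N}$ be an $L\times N$ Vandermonde matrix on distinct elements of $\mathbb F_q$. Any $L$ or fewer of its columns are linearly independent.

\section{System Model}
\label{sec:model}
The message tuple $w=(w_1,\dots,w_m)$ is uniform on $(\{0,1\}^\kappa)^m$. Fix $t\ge1$ and a nonempty $S\subseteq[0:m-t]$. The \emph{complete--$S$} PICOD$(t)$ has $n=\sum_{s\in S}\binom ms$ users $u_1,\dots,u_n$, whose side information sets $A_1,\dots,A_n$ are all the subsets of $[m]$ with size in $S$. As in~\cite{LT19} we exclude $S=\{0\}$, where nobody has anything to send.

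A decentralized code specifies, for each user $u_j$:
(i)~a broadcast $x_j$ of $\ell_j\kappa$ bits, which is a function of $w_{A_j}$;
(ii)~a desired set $D_j\subseteq[m]\setminus A_j$ of size $t$;
(iii)~a decoder that estimates $w_{D_j}$ from $w_{A_j}$ and the codeword $x=(x_1,\dots,x_n)$.
The \emph{length} of the code is $\ell=\sum_j\ell_j$.

Fix $\epsilon\in[0,1)$. A code is \emph{valid} if, with probability at least $1-\epsilon$, all users decode correctly. The optimal code-length $\ell^\star$ is the infimum of the numbers $\lambda$ such that valid codes of length at most $\lambda$ exist for arbitrarily large $\kappa$. Letting $\kappa$ grow, as the converse in~\cite{LT19} also does, rules out success by guessing.

\section{Main Results}
\label{sec:main}
The following are Theorems~1 and~2 of~\cite{LT19}.

\begin{thm}[consecutive]
\label{thm:cons}
Let $S=[\smin:\smax]$, where $0\le\smin\le\smax\le m-t$ and $\smax\ge1$. If $\smin<m-t$, then
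\[
\ell^\star=\min\{\smax+t,\;m-\smin\}.
\]
If $\smin=\smax=m-t$, then
\[
\ell^\star=\frac{n}{n-1}\,t,\qquad n=\binom{m}{m-t}.
\]
\end{thm}

\begin{thm}[complement-consecutive]
\label{thm:comp}
Let $S=[0:m-t]\setminus[\smin:\smax]$, where $0<\smin\le\smax<m-t$. Then
\[
\ell^\star=\min\{m,\;|S|+2t-2\}.
\]
\end{thm}

We make three remarks on the scope of the proofs.
\begin{enumerate}
\item The error criterion does not matter. Our codes make no errors. Our lower bounds hold for every fixed $\epsilon<1$ as $\kappa\to\infty$, hence also for vanishing error, and they hold for every $\kappa$ when $\epsilon=0$.
\item Only the converse in Section~\ref{sub:all} uses decentralization. The other two apply to any encoder, so they also reprove the centralized converses of~\cite[Theorems~1 and~2]{LT20}.
\item Except in the second part of Theorem~\ref{thm:cons}, the codes are explicit and scalar linear, and any $q\ge m$ suffices.
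\end{enumerate}

From now on we abbreviate $a=\smin$ and $b=\smax$.

\section{Proof for Theorem~\ref{thm:cons}}
\label{sec:cons}
We first prove two lemmas and then treat the two parts of the theorem.

\subsection{Closed Sets and Intersections}
Fix a valid code for a complete--$S$ problem, with $S$ arbitrary. Let $\Omega$ be the set of message tuples on which all users decode correctly. Then
\begin{equation}
\label{eq:omega}
|\Omega|\ge2^{(m-\delta)\kappa},\qquad
\delta:=\frac1\kappa\log_2\frac1{1-\epsilon},
\end{equation}
and $\delta\to0$ as $\kappa\to\infty$.

Call $F\subseteq[m]$ \emph{closed} if $A_j\subseteq F$ implies $D_j\subseteq F$ for every $j$. The set $[m]$ is closed, and intersections of closed sets are closed. Hence each $T\subseteq[m]$ lies in a smallest closed set $\cl T$. We say that $T$ \emph{generates} if $\cl T=[m]$.

\begin{lem}
\label{lem:closed}
(a) If $s\in S$, then no closed set has size in $[s:s+t-1]$.
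(b) If $T$ generates, then $\ell\ge m-|T|-\delta$.
\end{lem}

\begin{IEEEproof}
(a) A closed set with at least $s$ elements contains some $A_j$ of size $s$, and so also the $t$ further elements of $D_j$.

(b) Suppose that $w,w'\in\Omega$ have the same codeword. The set $\{i:w_i=w'_i\}$ is closed, because a user who sees the same inputs in both cases produces the same output, and is right both times. If this set contains $T$, it is therefore $[m]$. Thus $w\mapsto(x,w_T)$ is injective on $\Omega$, which gives $|\Omega|\le2^{(\ell+|T|)\kappa}$. Now use~\eqref{eq:omega}.
\end{IEEEproof}

For sets $H_i$ and a nonempty index set $P$, write $H_P=\bigcap_{i\in P}H_i$.

\begin{lem}[Liu and Tuninetti~\cite{LT18}]
\label{lem:inter}
Let $(H_i)_{i\in R}$ be a finite family of sets and let $C$ be a set with $|C|<|R|$. Then some nonempty $P\subseteq R$ satisfies $|C\cap H_P|=|P|-1$.
\end{lem}

\begin{IEEEproof}
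We use induction on $|C|$. If some $H_i$ is disjoint from $C$, take $P=\{i\}$. This covers $C=\emptyset$. Otherwise put $d_i=|C\cap H_i|$ and $e_k=|\{i\in R:k\in H_i\}|$. Summing over the pairs $(i,k)\in R\times C$ with $k\in H_i$ gives
\[
\sum_{(i,k)}\frac1{d_i}=|R|>|C|\ge\sum_{(i,k)}\frac1{e_k},
\]
so one such pair has $d_i<e_k$. For this pair let
\[
C'=(C\cap H_i)\setminus\{k\},\quad
R'=\{i'\in R\setminus\{i\}:k\in H_{i'}\}.
\]
Since $|C'|=d_i-1<e_k-1=|R'|$, induction gives a nonempty $P'\subseteq R'$ with $|C'\cap H_{P'}|=|P'|-1$. Take $P=P'\cup\{i\}$. Then $C\cap H_P=(C'\cap H_{P'})\cup\{k\}$ has $|P|-1$ elements.
\end{IEEEproof}

\subsection{Case $\smin<m-t$}
\label{sub:pliable}
Put $N=b+t\le m$ and $L=\min\{N,m-a\}$. We show that $\ell^\star=L$.

\subsubsection{Converse}
Let $T$ be an inclusion-minimal generating set. By Lemma~\ref{lem:closed}(b), it is enough to show that $m-|T|\ge L$. Minimality gives
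\begin{equation}
\label{eq:indep}
\cl I\cap T=I\qquad\text{for all }I\subseteq T.
\end{equation}
Indeed, if $k\in T\setminus I$ were in $\cl I$, then $\cl{T\setminus\{k\}}$ would contain $T$, and $T\setminus\{k\}$ would generate.

Suppose that $m-|T|<L$, that is, $|T|\ge a+1$ and $m-|T|\le N-1$. Choose $R\subseteq T$ with $|R|=a+1$, and partition $[m]\setminus T$ into two possibly empty sets $C$ and $E$ with
\[
|C|\le a,\qquad |E|\le N-1-a.
\]
Apply Lemma~\ref{lem:inter} to $C$ and the closed sets $H_i=\cl{R\setminus\{i\}}$, $i\in R$. The resulting set $H_P$ is closed, and $H_P\cap T=R\setminus P$ by~\eqref{eq:indep}. Counting its elements in $T$, $C$ and $E$, we get
\begin{align*}
|H_P|&=(a+1-|P|)+(|P|-1)+|H_P\cap E|\\
&=a+|H_P\cap E|\;\in\;[a:N-1].
\end{align*}
But Lemma~\ref{lem:closed}(a), applied to all $s\in[a:b]$, says that no closed set has size in $[a:N-1]$. This contradiction proves $\ell^\star\ge L$.

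\subsubsection{Achievability}
View each message as a symbol of $\mathbb F_q$, where $q=2^\kappa\ge m$. Row-reduce $\mathbf V_{L,N}$ to the form $\mathbf G=[\,\mathbf I_L\mid\mathbf M\,]$. Any $L$ or fewer columns of $\mathbf G$ are still independent. The codeword consists of the $L$ symbols of $\mathbf G\,w_{[N]}$.

Since $b\ge1$ and $a<m-t$, we have $L\ge t+1$. Each row of $\mathbf G$ therefore has at most $N-L+1\le b$ nonzero entries. Every set of $b$ messages is held by a user, so each symbol has a user who can send it.

Each user lacks at least $N-b=t$ and at most $\min\{N,m-a\}=L$ of the first $N$ messages. The corresponding columns of $\mathbf G$ are independent, so the user recovers all of them. Hence $\ell^\star\le L$.

\subsection{Case $\smin=\smax=m-t$}
\label{sub:all}
Here $n\ge2$, and each user must recover all $t$ messages that it lacks.

\subsubsection{Converse}
The broadcast $x_j$ is a function of $w_{A_j}$. So on $\Omega$, the tuple $w$ is determined by $w_{A_j}$ and the broadcasts of the users other than $u_j$. These comprise $(m-t+\ell-\ell_j)\kappa$ bits, and~\eqref{eq:omega} gives $\ell-\ell_j\ge t-\delta$. Summing over $j$ yields $(n-1)\ell\ge n(t-\delta)$, so $\ell^\star\ge nt/(n-1)$.

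\subsubsection{Achievability}
Let $r=t!$, and let each message consist of $f=(n-1)r/t$ symbols of $\mathbb F_q$. Every user sends $r$ linear combinations of the symbols it holds, so the length is $nr/f=nt/(n-1)$. It remains to choose the coefficients.

User $u_j$ lacks $tf$ symbols and receives $(n-1)r=tf$ equations from the others. The determinant $\Delta_j$ of this square system is a polynomial over $\mathbb F_2$ in the coefficients. We show that $\Delta_j$ is not the zero polynomial, by choosing coefficients that serve $u_j$ alone.

Let $B=[m]\setminus A_j$. For $i\ne j$, the sets $A_i$ and $A_j$ are distinct and of equal size, so $1\le|A_i\cap B|\le t$. Let $u_i$ divide its $r=t!$ transmissions equally among the messages in $A_i\cap B$. Every permutation of $B$ permutes the users other than $u_j$ and preserves this rule. All $t$ messages in $B$ are therefore allotted the same total number of transmissions, namely $(n-1)r/t=f$. Use them to send the $f$ symbols of each message uncoded. The matrix of the system is then a permutation matrix, so $\Delta_j\ne0$.

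It follows that $\prod_j\Delta_j$ is a nonzero polynomial. When $q$ exceeds its degree, it takes a nonzero value at some choice of coefficients in $\mathbb F_q$. With this choice all users decode, which completes the proof of Theorem~\ref{thm:cons}.

\section{Proof for Theorem~\ref{thm:comp}}
\label{sec:comp}
Now $S=[0:a-1]\cup[b+1:m-t]$. Put $p=a-1+t$ and $h=m-b-1$. Then $t\le p<m$ and $p+h=|S|+2t-2$, so we must show that $\ell^\star=\min\{m,p+h\}$.

\subsection{Converse}
By Lemma~\ref{lem:closed}(a), no closed set has size in $[0:p-1]$ or in $[m-h:m-1]$. The first gap gives $|\cl\emptyset|\ge p$. We can thus choose a set $T$ of at most $\max\{0,m-h-p\}$ elements with $|\cl\emptyset\cup T|\ge m-h$. Since $\cl T$ contains $\cl\emptyset\cup T$, the second gap forces $\cl T=[m]$. Lemma~\ref{lem:closed}(b) now gives $\ell\ge\min\{m,p+h\}-\delta$.

\subsection{Achievability}
Let $q=2^\kappa\ge m$ and $L=\min\{m-p,h\}$. Each of $w_1,\dots,w_p$ is sent uncoded by a user who holds it. The user with side information $[t+1:m]$ sends $\mathbf V_{L,m-p}\,w_{[p+1:m]}$, which it can compute because $p\ge t$. The length is $p+L=\min\{m,p+h\}$.

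A user holding at most $a-1$ messages finds at least $t$ new ones among the uncoded transmissions. Any other user holds at least $b+1$ messages, so it lacks at most $L$ of $w_{p+1},\dots,w_m$ and can solve for them. It then knows all $m$ messages, at least $t$ of which are new. This proves Theorem~\ref{thm:comp}.

\section{Conclusion}
\label{sec:concl}
We have proved both capacity theorems of~\cite{LT19} using only counting and elementary algebra. Apart from one cut-set bound, the converses use a single property of the problem: each $s\in S$ forbids closed sets of sizes $s,\dots,s+t-1$. For the two families considered here, these gaps force a small generating set. Determining how small a generating set is forced by other patterns of gaps would give, through Lemma~\ref{lem:closed}, lower bounds for other complete--$S$ problems.

\end{document}
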